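# Bernstein-Type Bounds for Dirichlet Distribution: How Many Categories Can the Third Moment Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski proved that the beta distribution satisfies Bernstein's inequality with its exact variance and a scale given by its third moment. We study how far this extends to linear functionals of a Dirichlet vector with $d$ categories and parameter sum $n$.

For every Dirichlet distribution with $d>4+\frac{2}{n+1}$, we construct a functional that violates the Cramér–Chernoff form of the inequality. For symmetric distributions this threshold is exact: up to it, the inequality holds for all functionals. Among mean vectors with $d\ge4$, only $(\frac14,\frac14,\frac14,\frac14)$ satisfies the tail inequality for all $n$ and all functionals. The others violate it by a factor exponential in $n$.

We also give an exact-variance Bernstein inequality valid in every dimension. When all parameters are at least one and the largest centred coefficient is large compared with the standard deviation of the coefficients, its scale is optimal up to a factor $4/3+o(1)$.

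## 1 Introduction

### 1.1 Background

For a centred, bounded, non-constant random variable $Z$, define

$$v\triangleq \mathbf E[Z^2],\qquad c\triangleq \frac{\mathbf E[Z^3]}{v},\qquad c_+\triangleq\max(c,0).$$

Skorski [16] showed that a centred beta variable satisfies

$$\mathbf P\{Z>\epsilon\}\le \exp\left(-\frac{\epsilon^2}{2(v+c_+\epsilon/3)}\right),\qquad \epsilon\ge0. \tag{1}$$

The usual Bernstein scale comes from the range of a variable or from the growth of all its moments. In (1) it comes from the third moment alone. For $c\ge 0$, both parameters are the best that the Cramér–Chernoff method can give [16, Theorem 2].

The beta distribution is the two-category case of the Dirichlet distribution. Let $X\sim\mathsf{Dir}(\alpha_1,\dots,\alpha_d)$, with density proportional to $\prod_i x_i^{\alpha_i-1}$ on the simplex, and consider

$$Z\triangleq\sum_{i=1}^d a_i\,(X_i-\mathbf E[X_i]) \tag{2}$$

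for a non-constant vector $a$. Such functionals describe posterior expected rewards, the Bayesian bootstrap, marginals of a simplex and quadratic forms on a sphere. The goal of this paper is to find where (1) stops being true for them, and what replaces it.

### 1.2 Contribution

Write $n\triangleq\sum_i\alpha_i$. We obtain the following.

- **Counterexamples.** If $d>4+\frac2{n+1}$, then for some $a$ the Cramér–Chernoff exponent falls below the exponent in (1). This covers every Dirichlet distribution with six or more categories. For every mean vector with $d\ge4$, except the uniform one on four categories, (1) itself fails by an exponential factor as $n\to\infty$.
- **A matching inequality.** Inequality (1) holds, even in Cramér–Chernoff form, whenever the largest and the smallest coefficient each carry a fraction at least $\frac{n+1}{4n+6}$ of the total parameter $n$. For symmetric distributions, this covers every case that the counterexamples leave open.
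- **The scale beyond the threshold.** We prove an exact-variance Bernstein inequality for all Dirichlet functionals. When all $\alpha_i\ge1$, we bound the scale from below for each individual functional. This lower bound concerns the true tail, so it applies to every method of proof.

### 1.3 Related Work

The closest work is [16], from which we take the idea of bounding the logarithmic derivative of the moment generating function by $vt/(1-ct/2)$. Other related results are these.

- Marchal and Arbel [12] study optimal sub-gaussian proxies, using a differential equation for the beta moment generating function. For Dirichlet vectors they use one proxy for all directions.
- Henzi and Dümbgen [8] improve beta tail bounds, including (1) in part of the parameter range. They do not treat Dirichlet functionals.
- Tiapkin et al. [17] and Belomestny et al. [3] prove Kullback–Leibler and Bernstein-type bounds for Dirichlet-weighted sums. Perrault et al. [14] extend the Kullback–Leibler bound to the cumulant generating function, and Perrault [13] sharpens the tail bound by perturbing the base measure. The unperturbed bound has local variance $\frac{n+1}{n}v$. These bounds can be stronger than ours at large deviations, but they do not determine when (1) holds.
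- Chen and Wang [5] study optimal exact-variance sub-gamma scales for infinitely divisible laws. In the Skellam family, they find where the third cumulant stops determining the scale. Our variables are bounded and hence not infinitely divisible.
- Our extremal examples have three atoms. As $n\to0$, their weights tend to $(\frac16,\frac23,\frac16)$, the critical weights known from sparse random projections [1]. See [2] for sub-gaussian proxies of three-point laws.

The comparison step uses classical tools: stick-breaking [15], the sign-change method of Karlin and Novikoff [10], and the Bennett–Hoeffding lemma [4, 9]. To our knowledge, the threshold and the convolution formula that proves it (Lemma 5) are new.

### 1.4 Organization

Section 2 states the results. Section 3 collects the tools, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Results

Let $p_i\triangleq\alpha_i/n$. Adding a constant to $a$ does not change (2), so we assume $\sum_ip_ia_i=0$. The *base variable* $Y$ takes the value $a_i$ with probability $p_i$. We write

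$$\sigma^2\triangleq\mathbf E[Y^2],\qquad b\triangleq\max_i a_i .$$

By Lemma 1 below,

$$v=\frac{\sigma^2}{n+1},\qquad c=\frac{2\,\mathbf E[Y^3]}{(n+2)\sigma^2}. \tag{3}$$

Let $\phi(t)\triangleq\mathbf E[e^{tZ}]$, $\psi\triangleq\log\phi$ and $\psi^*(\epsilon)\triangleq\sup_{t\ge0}(t\epsilon-\psi(t))$. For a scale $\gamma\ge0$, put

$$I_\gamma(\epsilon)\triangleq\frac{\epsilon^2}{2(v+\gamma\epsilon/3)}.$$

We distinguish two forms of Bernstein's inequality with scale $\gamma$:

- the *tail form*: $\mathbf P\{Z>\epsilon\}\le e^{-I_\gamma(\epsilon)}$ for all $\epsilon\ge0$;
- the *Chernoff form*: $\psi^*(\epsilon)\ge I_\gamma(\epsilon)$ for all $\epsilon\ge0$.

The Chernoff form implies the tail form, and it is the form proved in [16]. Lower tails are obtained by replacing $a$ with $-a$.

**Remark 1 (Meaning of the Chernoff form).** The average of $N$ independent copies of $Z$ has parameters $v/N$ and $c/N$. By Cramér's theorem [7], its tail at $\epsilon$ has exponential rate $\psi^*(\epsilon)$. So the Chernoff form with scale $c_+$ holds exactly when all these averages satisfy (1).

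### 2.1 Counterexamples

**Theorem 1 (Failure beyond the threshold).** Let $\alpha_1,\dots,\alpha_d>0$ satisfy $d>4+\frac{2}{n+1}$. Then there is a functional (2) with $c=0$ for which the Chernoff form with scale $c_+$ fails.

For large $n$, a single copy already violates (1).

**Theorem 2 (Exponential failure of the tail bound).** Fix a probability vector $p$ with positive entries. Assume that either

- $d\ge4$ and $p\ne(\frac14,\frac14,\frac14,\frac14)$, or
- $d=3$ and $\max_ip_i>4/7$.

Then there are a vector $a$ and numbers $\epsilon,\delta>0$ such that, for $X\sim\mathsf{Dir}(np)$ and all large $n$, we have $c=0$ and

$$\mathbf P\{Z>\epsilon\}\ \ge\ e^{\delta n}\exp\left(-\frac{\epsilon^2}{2v}\right).$$

### 2.2 The Matching Bernstein Inequality

Define the critical mass

$$p_*\triangleq\frac{n+1}{4n+6}\in\left(\frac16,\frac14\right).$$

**Theorem 3 (Bernstein's inequality with exact variance and third moment).** Let $d$ be arbitrary, and suppose that

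$$\mathbf P\{Y=\max_ia_i\}\ge p_*\qquad\text{and}\qquad \mathbf P\{Y=\min_ia_i\}\ge p_* .$$

Then $Z$ satisfies the Chernoff form with scale $c_+$, and in particular (1). For every $n>0$, the statement about the Chernoff form becomes false if $p_*$ is replaced by a smaller number.

The condition $1/d\ge p_*$ is equivalent to $d\le4+\frac2{n+1}$. Theorems 1–3 therefore give two exact characterizations.

**Corollary 1 (Exact threshold).**

1. For the symmetric distribution $\mathsf{Dir}(\alpha,\dots,\alpha)$, the Chernoff form with scale $c_+$ holds for every $a$ if and only if
$$d\le4,\qquad\text{or}\qquad d=5\ \text{ and }\ \alpha\le\tfrac15 .$$
2. For a mean vector $p$ with $d\ge4$, inequality (1) holds for every $n$ and every $a$ if and only if $p=(\frac14,\frac14,\frac14,\frac14)$.

**Remark 2 (Simplices and spheres).** The case $\alpha=1$ gives (1) for every linear functional of a uniform point in a triangle or a tetrahedron. The cases $\alpha=\frac12$ and $\alpha=1$ describe quadratic forms on the unit sphere of $\mathbb R^d$ and Hermitian forms on that of $\mathbb C^d$. In both settings, the Chernoff form with scale $c_+$ holds for all non-constant forms exactly when $d\le4$.

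### 2.3 The Scale in Higher Dimensions

In general, the scale must take the largest coefficient into account.

**Theorem 4 (Upper and lower bounds on the scale).**

1. Every functional (2) satisfies the Chernoff form with scale
$$\bar c\triangleq\frac{2}{n+2}\left(b-\frac{\sigma^2}{b}\right)_+ .$$
2. Suppose that all $\alpha_i\ge1$. If $Z$ satisfies the tail form with scale $\gamma\ge0$, then
$$\gamma\ \ge\ \frac{3}{2n}\left(b-2\sqrt3\,\sigma\right).$$

When all $\alpha_i\ge1$, we have $n\ge b^2/\sigma^2$. Hence, as $b/\sigma\to\infty$, the best scale lies between $(\frac34-o(1))\bar c$ and $\bar c$. In this regime, no further information about $Z$ can reduce the scale by more than about a quarter.

Both leading constants are sharp. For beta variables with $c\ge0$ we have $\bar c=c$, which is optimal for the Chernoff form by [16, Theorem 2]. The constant $3/2$ is attained asymptotically in the example below.

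**Remark 3 (Dirichlet processes).** The proofs of Theorem 3 and Theorem 4(1) do not use that $Y$ has finite support. They apply unchanged to the mean of a Dirichlet process with concentration $n$ and bounded base law.

### 2.4 Numerical Evaluation

Let $X$ be uniform on the simplex and let $Z=X_1-X_2$. Then $b=1$, $\sigma^2=2/d$, $v=\frac{2}{d(d+1)}$ and $c=0$. We show in Section 4.6 that

$$\mathbf P\{Z>\epsilon\}=\tfrac12(1-\epsilon)^{d-1},\qquad 0\le\epsilon\le1. \tag{4}$$

The table compares exponents at $\epsilon=3/4$. A bound is violated when its exponent exceeds the true one.

| $d$ | $-\log\mathbf P\{Z>\epsilon\}$ | exponent in (1) | $I_{\bar c}(\epsilon)$ |
|---|---|---|---|
| 4 | 4.85 | 2.81 | 1.99 |
| 9 | 11.78 | 12.66 (violated) | 4.88 |
| 100 | 137.9 | 1420.3 (violated) | 56.2 |

The tail (4) is at most $e^{-(d-1)\epsilon}$, and $I_\gamma(\epsilon)\le\frac{3\epsilon}{2\gamma}$. So the tail form holds with $\gamma=\frac3{2(d-1)}$. By Theorem 4(2), the best scale is $(1+o(1))\frac3{2d}$, although the third moment is zero.

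## 3 Preliminaries

### 3.1 Dirichlet Distribution Properties

The following facts are standard; (5) is the Cifarelli–Regazzini identity [6].

**Lemma 1 (Moments and transform).** Formulas (3) hold. For $z>b$,

$$\mathbf E[(z-Z)^{-n}]=\prod_i(z-a_i)^{-\alpha_i}. \tag{5}$$

With $\kappa\triangleq\mathbf E[Y^4]/\sigma^4$, the fourth cumulant of $Z$ is

$$\mathbf E[Z^4]-3v^2=\frac{6\sigma^4}{(n+1)(n+2)(n+3)}\left(\kappa-2-\frac1{n+1}\right). \tag{6}$$

*Proof.* Write $X_i=G_i/S$, where the $G_i\sim\mathsf{Gamma}(\alpha_i)$ are independent and $S=\sum_i G_i\sim\mathsf{Gamma}(n)$ is independent of $X$. Then $SZ=\sum_ia_iG_i$. Computing $\mathbf E[e^{SZ/z}]$ from each side gives (5).

The $k$-th cumulant of $SZ$ is $(k-1)!\,n\,\mathbf E[Y^k]$. Its second, third and fourth moments are therefore

$$n\sigma^2,\qquad 2n\mathbf E[Y^3],\qquad 6n\mathbf E[Y^4]+3n^2\sigma^4 .$$

Dividing by $\mathbf E[S^k]=n(n+1)\cdots(n+k-1)$ gives (3) and (6). ∎

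**Lemma 2 (Transfer from the base variable).** Let $Z,Z'$ be functionals with the same $n$ and with base variables $Y,Y'$. If $\mathbf E[e^{\lambda Y}]\le\mathbf E[e^{\lambda Y'}]$ for all $\lambda\ge0$, then $\psi_Z^*\ge\psi_{Z'}^*$.

*Proof.* By Sethuraman's representation [15], $Z$ has the law of $\sum_jW_jY_j$. Here the $Y_j$ are independent copies of $Y$, and $(W_j)$ is an independent random probability vector whose law depends only on $n$. Conditioning on $(W_j)$ and comparing factor by factor gives $\phi_Z(t)\le\phi_{Z'}(t)$ for $t\ge0$. ∎

### 3.2 Cramér–Chernoff Method

Following [16], we consider

$$D(t)\triangleq vt\,\phi(t)-\left(1-\frac{ct}2\right)\phi'(t).$$

Replacing $Z$ by $\lambda Z$, with $\lambda>0$, replaces $D(t)$ by $\lambda D(\lambda t)$. So non-negativity of $D$ on $[0,\infty)$ is invariant under rescaling.

**Lemma 3.** If $c\ge0$ and $D\ge0$ on $[0,\infty)$, then $\psi^*\ge I_c$.

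*Proof.* The function $t(x)=x/(v+cx/2)$ is increasing for $x\ge0$, and $D(t(x))\ge0$ reads $\psi'(t(x))\le x$. Hence

$$\psi^*(\epsilon)\ge\epsilon\, t(\epsilon)-\int_0^\epsilon x\,t'(x)\,dx=\int_0^\epsilon\frac{x\,dx}{v+cx/2}\ge\frac{\epsilon^2}{2(v+c\epsilon/3)}.$$

The last step is Jensen's inequality for the density $2x/\epsilon^2$ on $[0,\epsilon]$, whose mean is $2\epsilon/3$. ∎

### 3.3 Three-Point Laws

All counterexamples in Theorems 1 and 2 come from one construction.

**Lemma 4 (Zero skewness with large kurtosis).** Let $p$ be a probability vector with $d$ positive entries.

1. If $d\ge4$, there is $a$ with $\mathbf E[Y^3]=0$ and $\kappa\ge d/2$. The inequality is strict unless $p$ is uniform.
2. If $d=3$ and $\max_ip_i>4/7$, there is $a$ with $\mathbf E[Y^3]=0$ and $\kappa>2$.

The positive results rest on an exact formula for $D$.

**Lemma 5 (Convolution formula).** Let $a_1>\dots>a_d$ and $\pi(z)\triangleq\prod_i(z-a_i)$.

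1. If $d=2$ and $c\ge0$, then $D\ge0$ on $[0,\infty)$.
2. If $d=3$, there is a function $K\ge0$ such that, for $t>0$,
$$\frac{t^nD(t)}{\Gamma(n)}=\int_0^tK(t-u)\sum_{i=1}^3C_ie^{a_iu}\,du,\qquad C_i\triangleq\alpha_i(\alpha_i+1)\left(v+\frac{ca_i}2\right)\pi'(a_i).$$

These lemmas are proved in Sections 4.1 and 4.2.

## 4 Proofs

### 4.1 Proof of Lemma 4

Give the coefficients $1$ and $-1$ to two categories of smallest probability. Give all other categories a common coefficient $x\in[-1,1]$, and let $w$ be their total probability.

Each of the two selected probabilities is below $1/2$. So the third central moment is positive at $x=-1$ and negative at $x=1$, and it vanishes at some $x\in(-1,1)$.

Standardize the resulting variable and reflect it if necessary. We obtain $Y$ with values $-l<\xi<r$ and probabilities $p_-,w,p_+$, where

$$\xi\ge0,\qquad \mathbf E[Y]=0,\qquad\mathbf E[Y^2]=1,\qquad\mathbf E[Y^3]=0.$$

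Put $k\triangleq rl-1$. The expectations of $(r-Y)(Y+l)$ and $(Y-r)(Y-\xi)$ give

$$w(r-\xi)(l+\xi)=k,\qquad p_-(r+l)(l+\xi)=1+r\xi. \tag{7}$$

In particular $k>0$. The variable $(Y-r)(Y-\xi)(Y+l)$ is identically zero. Taking its expectation, and that of its product with $Y$, gives

$$r-l=k\xi,\qquad\kappa=1+k(1-\xi^2). \tag{8}$$

Substituting $r-l=k\xi$ in the first identity of (7), we obtain

$$\frac1w=1+\xi^2+\frac{1-\xi^2}{k}. \tag{9}$$

*Part 2.* Here $w=\max_ip_i$. Since $\kappa\ge1$, (8) gives $\xi^2\le1$. If $\kappa\le2$, then $1/k\ge1-\xi^2$, and (9) yields $1/w\ge2-\xi^2+\xi^4\ge7/4$. This contradicts $w>4/7$.

*Part 1.* By construction $w\ge(d-2)\max(p_-,p_+)$. Thus $w\ge1/2$ and $\rho\triangleq w/p_-\ge d-2\ge2$.

Since the mean is zero, $p_-l\ge w\xi$, so $l\ge2\xi$. Then $k+1=l^2+kl\xi\ge(k+2)l\xi$, and therefore

$$2\xi^2\le l\xi\le\frac{k+1}{k+2}. \tag{10}$$

In particular $\xi^2<1$, so (9) and $w\ge1/2$ imply $k\ge1$. It follows that $r-\xi=l+(k-1)\xi\ge l$.

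Let $h\triangleq r(1-\xi^2)-\xi$. By (10),

$$2lh=2(k+1)(1-\xi^2)-2l\xi\ \ge\ \frac{(k+1)^2}{k+2}\ \ge\ \frac43 .$$

Hence $2(r-\xi)h\ge\frac43>2-k$.

By (7), $\rho=\dfrac{k(r+l)}{(r-\xi)(1+r\xi)}$. Using (8), together with $r+l=2(r-\xi)+(2-k)\xi$ and $(1-\xi^2)(1+r\xi)=1+\xi h$, we find

$$\kappa-1-\frac\rho2=\frac{k\xi\,\big[\,2(r-\xi)h-(2-k)\,\big]}{2(r-\xi)(1+r\xi)}\ \ge\ 0 .$$

Thus $\kappa\ge1+\rho/2\ge d/2$. Equality requires $\xi=0$ and $\rho=d-2$. In that case $r=l$, $p_+=p_-$ and $w=(d-2)p_-$, which forces $p$ to be uniform. ∎

### 4.2 Proof of Lemma 5

For $z>b$, let $\mathcal L[f](z)\triangleq\int_0^\infty e^{-zt}f(t)\,dt$, and define

$$H\triangleq\prod_i(z-a_i)^{-\alpha_i},\qquad A\triangleq\sum_i\frac{\alpha_i}{z-a_i},\qquad B\triangleq\sum_i\frac{\alpha_ia_i}{z-a_i}.$$

Note that $H'=-HA$. By (5) and Fubini's theorem,

$$\mathcal L\left[\frac{t^{n-1}\phi}{\Gamma(n)}\right]=H,\qquad
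\mathcal L\left[\frac{t^{n}\phi'}{\Gamma(n)}\right]=n\,\mathbf E\big[Z(z-Z)^{-n-1}\big]=-zH'-nH=HB .$$

Multiplication by $t$ corresponds to $-d/dz$. Therefore

$$\mathcal L\left[\frac{t^nD}{\Gamma(n)}\right]=HR,\qquad R\triangleq v(A^2-A')+\frac c2(AB-B')-B. \tag{11}$$

The rational function $R$ has poles of order at most two, located only at the $a_i$. Its coefficient of $(z-a_i)^{-2}$ is

$$\alpha_i(\alpha_i+1)\left(v+\frac{ca_i}2\right). \tag{12}$$

As $z\to\infty$, using $\mathbf E[Y]=0$, we have

$$A=\frac nz+O(z^{-3}),\qquad B=\frac{n\sigma^2}{z^2}+\frac{n\mathbf E[Y^3]}{z^3}+O(z^{-4}).$$

Consequently,

$$R=\frac{n\big((n+1)v-\sigma^2\big)}{z^2}+\frac{n\big(\frac c2(n+2)\sigma^2-\mathbf E[Y^3]\big)}{z^3}+O(z^{-4}).$$

Both displayed terms vanish by (3). So $R=O(z^{-4})$, and for $d\le3$ this decay and (12) determine $R$.

*Case $d=2$.* The function $\pi^2R$ is a bounded polynomial, hence a constant. By (12), this constant is $\alpha_1(\alpha_1+1)(v+ca_1/2)(a_1-a_2)^2$, which is positive because $a_1>0$ and $c\ge0$. The function $H/\pi^2$ is the Laplace transform of the convolution of the non-negative functions $t^{\alpha_i+1}e^{a_it}/\Gamma(\alpha_i+2)$. By (11) and uniqueness of Laplace transforms, $D\ge0$.

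*Case $d=3$.* The function $\pi R$ has at most simple poles and vanishes at infinity. By (12), its residues are the $C_i$. Thus

$$HR=\frac H\pi\cdot\sum_{i=1}^3\frac{C_i}{z-a_i}.$$

Let $K$ be the convolution of the three non-negative functions $t^{\alpha_i}e^{a_it}/\Gamma(\alpha_i+1)$. Then $\mathcal L[K]=H/\pi$, and inverting (11) gives the formula. ∎

### 4.3 Proof of Theorem 1

Suppose that $c=0$ and that the Chernoff form holds with scale $0$. For $t\ge0$, put $\epsilon=\psi'(t)\ge0$. Convexity of $\psi$ gives

$$\psi(t)=t\epsilon-\psi^*(\epsilon)\le t\epsilon-\frac{\epsilon^2}{2v}\le\frac{vt^2}2 .$$

The third cumulant is zero, so letting $t\to0$ shows that the fourth cumulant is at most zero. By (6),

$$\kappa\le2+\frac1{n+1}=\frac1{2p_*}. \tag{13}$$

The functional from Lemma 4(1) has $c=0$ and $\kappa\ge d/2>2+\frac1{n+1}$. It therefore violates the Chernoff form. ∎

### 4.4 Proof of Theorem 2

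Under either assumption, Lemma 4 gives $a$ with $\sigma=1$, $\mathbf E[Y^3]=0$ and $\kappa>2$. For small $u>0$, define a probability vector $q$ by

$$q_i\triangleq\frac{p_i}{M(1-ua_i)},\qquad M\triangleq\sum_i\frac{p_i}{1-ua_i}=1+u^2+\kappa u^4+O(u^5).$$

Its mean coefficient is

$$a\cdot q=\frac{M-1}{uM}=u+(\kappa-1)u^3+O(u^4).$$

Writing $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$, we also have

$$\mathrm{KL}(p\|q)=\log M+\sum_ip_i\log(1-ua_i)=\frac{u^2}2+\frac{3\kappa-2}4u^4+O(u^5).$$

Therefore

$$\frac{(a\cdot q)^2}2-\mathrm{KL}(p\|q)=\frac{\kappa-2}4u^4+O(u^5).$$

Fix $u$ for which this quantity and $a\cdot q$ are positive. Then fix $\epsilon\in(0,a\cdot q)$ such that $2\delta\triangleq\epsilon^2/2-\mathrm{KL}(p\|q)>0$.

By Stirling's formula, the density of $\mathsf{Dir}(np)$ at $x$ equals $\exp(-n\,\mathrm{KL}(p\|x)+O(\log n))$, uniformly for $x$ near $q$. Integrating over arbitrarily small neighbourhoods of $q$ inside $\{a\cdot x>\epsilon\}$ gives

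$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{Z>\epsilon\}\ \ge\ -\mathrm{KL}(p\|q)=-\frac{\epsilon^2}2+2\delta .$$

Since $\epsilon^2/(2v)=(n+1)\epsilon^2/2$, the theorem follows. ∎

### 4.5 Proof of Theorem 3

We replace $Y$ by a three-point variable with end masses exactly $p_*$, and show that this can only increase the moment generating function. We then apply Lemma 5 to the replacement.

For $y\in[0,1]$, let $U_y$ take the values $1,-y,-1$ with probabilities $p_*,1-2p_*,p_*$.

**Claim 1 (Matching moments).** For some $y\in[0,1]$, a positive multiple $Y'$ of $U_y-\mathbf E[U_y]$ satisfies $\mathbf E[Y'^2]=\sigma^2$ and $\mathbf E[Y'^3]=\max(\mathbf E[Y^3],0)$.

*Proof.* By scaling, assume $\sigma=1$. Cantelli's inequality gives $p_*\le\mathbf P\{Y\ge b\}\le1/(1+b^2)$, so $b\le\sqrt{(1-p_*)/p_*}$. Expanding $\mathbf E[(Y-b)(Y+1/b)^2]\le0$, we obtain

$$\mathbf E[Y^3]\le b-\frac1b\le\frac{1-2p_*}{\sqrt{p_*(1-p_*)}} .$$

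The right-hand side is the skewness of $U_1$. The skewness of $U_y$ is continuous in $y$ and vanishes at $y=0$, so the intermediate value theorem applies. ∎

**Claim 2 (Comparison).** For all $\lambda\ge0$, we have $\mathbf E[e^{\lambda Y}]\le\mathbf E[e^{\lambda Y'}]$.

*Proof.* Let $z_1<z_3$ be the extreme values of $Y$. Let $\eta$ be the value of $Y'$ that corresponds to $-y$. Define the compactly supported function

$$\Delta(z)\triangleq\mathbf P\{Y'>z\}-\mathbf P\{Y>z\}.$$

Clearly $\Delta\le0$ for $z<z_1$, and $\Delta\ge0$ for $z\ge z_3$. On $[z_1,z_3)$, the hypothesis gives $p_*\le\mathbf P\{Y>z\}\le1-p_*$. On the other hand, $\mathbf P\{Y'>z\}$ is at least $1-p_*$ for $z<\eta$ and at most $p_*$ for $z\ge\eta$. Hence, if $z_2$ is the point of $[z_1,z_3]$ nearest to $\eta$,

$$(z-z_1)(z-z_2)(z-z_3)\,\Delta(z)\ge0\qquad\text{for all }z. \tag{14}$$

Let $Q$ be the polynomial of degree at most two that interpolates $e^{\lambda z}$ at $z_1,z_2,z_3$, in Hermite's sense if nodes coincide. The second and third derivatives of $e^{\lambda z}$ are non-negative. So the coefficient of $z^2$ in $Q$ is non-negative, and $e^{\lambda z}-Q(z)$ equals $(z-z_1)(z-z_2)(z-z_3)$ times a non-negative function. By (14), $\int(e^{\lambda z}-Q)\Delta\,dz\ge0$.

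Next,

$$\int z^j\Delta(z)\,dz=\frac{\mathbf E[Y'^{\,j+1}]-\mathbf E[Y^{j+1}]}{j+1}$$

is zero for $j=0,1$ and non-negative for $j=2$. Thus $\int Q\Delta\,dz\ge0$. Adding the two integrals gives

$$\mathbf E[e^{\lambda Y'}]-\mathbf E[e^{\lambda Y}]=\lambda\int e^{\lambda z}\Delta(z)\,dz\ge0 .\qquad∎$$

Let $Z'$ be the functional with parameter sum $n$ and base variable $Y'$. By (3), its variance is $v$ and its third-moment ratio is $c_+$.

**Claim 3 (The extremal family).** The function $D$ associated with $Z'$ is non-negative on $[0,\infty)$.

*Proof.* Rescale so that the base variable is $U_y-\mu$, where $\mu=-(1-2p_*)y\le0$. Let $v'>0$ and $c'\ge0$ be the resulting parameters. If $y=1$, there are only two values and Lemma 5(1) applies.

Assume $y<1$. The Dirichlet parameters are

$$\alpha_1=\alpha_3=\frac{n(n+1)}{2(2n+3)},\qquad\alpha_2=\frac{n(n+2)}{2n+3}.$$

The value of $p_*$ enters through the identity

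$$\alpha_2(\alpha_2+1)=\frac{n(n+1)(n+2)(n+3)}{(2n+3)^2}=4\,\alpha_1(\alpha_1+1). \tag{15}$$

The values of $\pi'$ at the three atoms are $2(1+y)$, $-(1-y^2)$ and $2(1-y)$. Put $L(x)\triangleq v'+\frac{c'}2(x-\mu)$. By (15), the sum in Lemma 5(2) equals $\alpha_1(\alpha_1+1)\,e^{-(1+\mu)u}g(u)$, where

$$g(u)=2(1+y)L(1)e^{2u}-4(1-y^2)L(-y)e^{(1-y)u}+2(1-y)L(-1).$$

The function $L$ is affine and non-decreasing, and $L(y)\ge L(\mu)=v'>0$. Hence

$$L(1)\ge L(y)\ge\max(L(-y),0),\qquad (1+y)L(1)+(1-y)L(-1)=2L(y).$$

It follows that

$$g(0)=4\big[L(y)-(1-y^2)L(-y)\big]\ge0,$$

and that, for $u\ge0$,

$$g'(u)=4(1+y)\big[L(1)e^{2u}-(1-y)^2L(-y)e^{(1-y)u}\big]\ge0 .$$

So $g\ge0$ on $[0,\infty)$, and Lemma 5(2) gives $D\ge0$. ∎

Claim 2 and Lemma 2 give $\psi_Z^*\ge\psi_{Z'}^*$. Claim 3 and Lemma 3 give $\psi_{Z'}^*\ge I_{c_+}$. This proves the inequality.

For sharpness, take $0<\theta<p_*$, $X\sim\mathsf{Dir}(n\theta,n(1-2\theta),n\theta)$ and $a=(1,0,-1)$. Then $c=0$ and $\kappa=\frac1{2\theta}>\frac1{2p_*}$. This violates the necessary condition (13). ∎

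### 4.6 Proof of Theorem 4

*Part 1.* We use the Bennett–Hoeffding lemma [4], [9, Lemma 2]. It states that if $Y\le b'$ is centred with variance $\sigma^2$, and $Y'$ is the centred variable supported on $\{b',-\sigma^2/b'\}$, then $\mathbf E[e^{\lambda Y}]\le\mathbf E[e^{\lambda Y'}]$ for all $\lambda\ge0$.

Take $b'=\max(b,\sigma)$. Then $\mathbf E[Y'^2]=\sigma^2$ and $\mathbf E[Y'^3]=\sigma^2(b-\sigma^2/b)_+$. By (3), the corresponding functional $Z'$ has parameters $v$ and $\bar c\ge0$. Lemmas 2, 5(1) and 3 give $\psi_Z^*\ge\psi^*_{Z'}\ge I_{\bar c}$.

*Part 2.* We may assume $b>2\sqrt3\,\sigma$, since otherwise there is nothing to prove. Relabel so that $a_1=b$.

As all $\alpha_i\ge1$, the vector $X$ has a log-concave density, and so does its marginal $Z$. A log-concave variable exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see [11]). Thus $\mathbf P\{Z>0\}\ge1/e$.

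For $y\in(0,1)$, consider the contraction $T(x)=(1-y)x+ye_1$ of the simplex towards its first vertex. It maps $\{a\cdot x>0\}$ into $\{a\cdot x>yb\}$ and has Jacobian $(1-y)^{d-1}$. It does not decrease $x_1$, so it multiplies the density by at least $(1-y)^{\sum_{i\ge2}(\alpha_i-1)}$. Therefore

$$\mathbf P\{Z>yb\}\ge(1-y)^{n-\alpha_1}\,\mathbf P\{Z>0\}. \tag{16}$$

If the tail form holds with scale $\gamma$, then

$$\frac{y^2b^2}{2(v+\gamma yb/3)}\le1+n\log\frac1{1-y}\le\frac{1+ny}{1-y}.$$

Solving for $\gamma$ and using $v\le\sigma^2/n$, we get

$$\gamma\ge\frac{3by(1-y)}{2(1+ny)}-\frac{3v}{yb}\ge\frac{3b}{2n}\left(1-y-\frac1{ny}-\frac{2\sigma^2}{b^2y}\right).$$

Since $\sigma^2\ge p_1b^2\ge b^2/n$, the bracket is at least $1-y-\frac{3\sigma^2}{b^2y}$. Choosing $y=\sqrt3\,\sigma/b$ completes the proof. ∎

In the example of Section 2.4 the density is constant. Moreover, $x_1-x_2>y$ implies $x_1>y$, so $T$ maps $\{x_1>x_2\}$ onto $\{x_1-x_2>y\}$. Hence (16) is an equality, which proves (4).

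## 5 Conclusion

For symmetric Dirichlet distributions, the third-moment Bernstein inequality holds in Chernoff form for all functionals exactly when $d\le4+\frac2{n+1}$. Above this threshold, it fails for some functional of every Dirichlet distribution. The exact variance can always be kept, at the price of a scale that depends on the largest coefficient.

Two questions remain open. The first is a complete classification of non-symmetric distributions with $3\le d\le5$. For example, with three categories, (1) holds for all $n$ and $a$ if $\min_ip_i\ge\frac14$, and fails for some $n$ and $a$ if $\max_ip_i>\frac47$. The second is the threshold for the tail form at a fixed $\alpha$. For the uniform distribution on the simplex, our results place its first failure between five and nine categories.
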